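\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathtt{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\title{\large\bf THE RESOLUTION LIMIT FOR THE VOLATILITY OF A DIFFUSION SAMPLED AT FIRST EXIT TIMES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A driftless diffusion on $\R$ is observed when it passes from one to another of finitely many trigger levels spanning $[0,1]$. The coefficient $\rho=2/\sigma^2$ is known only to lie in a ball of $C^r(\R)$ around $1$, with $r\ge2$ and radius at most $1/2$. For every choice of levels we construct two coefficients that differ on $[0,1]$ and give the data exactly the same law. For equally spaced levels with small spacing $h$, the largest such difference has order $h^r$. Moving a single level by a suitable multiple of $h^{r+1}$ reduces it to order $h^{r(r+1)}$, and no levels with gaps at least $h/2$ do better. With $n\ge h^{-2r-3}$ observations and the best such levels, the minimax risk in the uniform norm has order $(h/\log n)^r+h^{r(r+1)}$. The construction is illustrated on the Cox--Ingersoll--Ross and CEV models.

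\noindent{\bf AMS Subj. Classification:} 62M05, 62G20, 34A55.
\end{abstract}

\section{Introduction}

This paper determines how accurately the volatility of a scalar diffusion can be recovered from its times of passage between trigger levels. The sampling scheme is that of Londo\~no \cite{L}, who separates the ``road map'' $b/\sigma^2$ from the ``speed'' $\sigma^2$. For finite-dimensional models satisfying suitable identification conditions, he obtains recursive estimators with error of order $n^{-1/2}$. He ends by asking which parameterizations are identified by moment conditions on exit times and exit positions. We find the limit that applies to every use of these data, when the road map is known and the speed is only assumed to be smooth.

Estimation from hitting times goes back at least to Genon-Catalot and Lar\'edo \cite{GL}. Gobet, Hoffmann and Rei\ss\ \cite{GHR} obtain polynomial nonparametric rates from observations on a fixed grid in \emph{time}. Newton and Vega Coso \cite{NV} obtain sharp polynomial rates from exit data, but their starting points are spread over the whole interval. Bal and Chou \cite{BC} prove uniqueness from one or finitely many starting points when the coefficients are known on part of the domain. They notice that a starting point at a node of an eigenfunction hides an eigenvalue, and they argue that about $|\log\eps|$ eigenvalues can be recovered at noise level $\eps$. In spectral theory, the Dirichlet spectra of an interval and of its two pieces determine a potential when they are disjoint, and need not do so otherwise; see Pivovarchik \cite{P} and Gesztesy and Simon \cite{GS}. As far as we know, neither the size of the resulting ambiguity nor its dependence on the position of the levels has been determined.

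We work in natural scale, with $\rho=2/\sigma^2$ in a ball of $C^r(\R)$. Thus $\rho$ is unknown beyond the outermost levels as well. The \emph{ambiguity} of a grid is the largest uniform distance on $[0,1]$ between two coefficients that give the data the same law. For small $h$ we prove the following.
\begin{center}
\begin{tabular}{ll}
Levels & Order of the ambiguity\\ \hline
any levels with gaps at least $h/2$ & at least $h^{r(r+1)}$\\
the multiples of $h$ & $h^r$\\
the same, with one level moved by $\Lambda h^{r+1}$, $\Lambda=\Lambda(r)$ & $h^{r(r+1)}$\\
the same, with the interior levels moved at random & $h^{r(r+1)}$, with high probability
\end{tabular}
\end{center}
All four lines follow from one comparison, between the ambiguity and the lowest frequency at which some admissible coefficient has a standing wave with a node at every level. We also find the minimax risk for finite samples, jointly in $h$ and $n\ge h^{-2r-3}$.

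Several of our tools are classical. The deformation in Theorem~\ref{T:deform} is the double commutation method (see Gesztesy and Teschl \cite{GT}) followed by a return to natural scale. Decaying solutions are produced in the manner of von Neumann and Wigner \cite{vNW}. The spectral coordinates in Lemma~\ref{L:spectral} are those of P\"oschel and Trubowitz \cite{PT}, and related estimates for Schr\"odinger potentials from finitely many spectral data are due to Savchuk and Shkalikov \cite{SS}. Analytic continuation of exit-time transforms is used in \cite{BC}.

Section~\ref{S:construction} describes the data and constructs diffusions that they cannot distinguish. Section~\ref{S:identification} treats the ambiguity, and Section~\ref{S:minimax} treats finite samples. Section~\ref{S:examples} gives two examples from finance. The proofs are in the appendices.

\section{Construction of Indistinguishable Diffusions}\label{S:construction}

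If $b/\sigma^2$ is known, so is the scale function. We therefore measure levels and smoothness in natural scale and consider
\[
 dX_t=\sqrt{2/\rho(X_t)}\,dW_t ,
\]
where $\rho$ is a positive $C^1$ function on $\R$. This process is a time change of Brownian motion. It is recurrent and does not explode. For a finite set $\D$ with at least two points, and $X_0\in\D$, put
\[
 \tau_0=0,\qquad \tau_{i+1}=\inf\{t>\tau_i: X_t\in\D\setminus\{X_{\tau_i}\}\}.
\]
We call the infinite sequence $(\tau_i,X_{\tau_i})_{i\ge0}$ the \emph{record} on $\D$. In \cite{L} one also observes exits from intervals $U_d$ around the levels. All those data are functions of the record once the finite endpoints of the $U_d$ are included in $\D$.

\begin{condition}\label{C:wave}
For some $K>0$, the function $\psi$ is a nonzero real solution of $\psi''=-K^2\rho\psi$ that vanishes on $\D$. Moreover $\int_{-\infty}^0\rho\psi^2<\infty$, and $\psi\psi'$ is bounded on $\R$.
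\end{condition}

\begin{theorem}\label{T:deform}
Assume Condition~\ref{C:wave}. For $0\le t\le K^2/(2\sup|\psi\psi'|)$ put
\begin{equation}\label{E:deform}
 \omega(x)=1+t\int_{-\infty}^x\rho\psi^2,\qquad
 f=1+\frac{t\psi\psi'}{K^2\omega},\qquad
 Y(x)=x-\frac{t\psi(x)^2}{K^2\omega(x)f(x)} .
\end{equation}
Then $Y$ is a diffeomorphism of $\R$ with $Y'=f^{-2}$. The coefficients $\rho_t$ defined by $\rho_t\circ Y=\rho f^4$ are pairwise distinct, $\rho_0=\rho$, and they all give the record on $\D$ the same law.
\end{theorem}

So even a single parameter can be unidentifiable, whichever functions of the exit times and positions are used in the moment conditions. In \cite[Corollary 2]{L} this is excluded by the hypothesis that the parameter only multiplies $\sigma^2$ by a constant.

\section{Identification}\label{S:identification}

Fix an integer $r\ge2$ and $0<L\le1/2$. Write $\|u\|_{C^r}=\max_{0\le i\le r}\sup_\R|u^{(i)}|$ and $\|u\|_I=\sup_I|u|$, and let
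\[
 \Sigma_L=\{\rho\in C^r(\R):\|\rho-1\|_{C^r}\le L\}.
\]
A \emph{grid} is a set $\D=\{0=x_0<\dots<x_m=1\}$, and its \emph{cells} are the intervals $[x_{j-1},x_j]$. Their smallest and largest lengths are $h_{\min}$ and $h_{\max}$. We take $X_0=0$. For $h=1/m$, the equally spaced grid is $\D_h=\{0,h,\dots,1\}$. The positive constants $c,C$ may change from line to line. They depend only on $r$ and $L$, and on $L'$ where it occurs. The sign $\asymp$ denotes two-sided bounds with such constants.

\begin{definition}
The \emph{ambiguity} $\Delta_L(\D)$ is the supremum of $\|\rho_1-\rho_2\|_{[0,1]}$ over all $\rho_1,\rho_2\in\Sigma_L$ that give the record the same law. A coefficient $\rho$ \emph{resonates} with $\D$ at frequency $K>0$ if some nonzero solution of $\psi''=-K^2\rho\psi$ vanishes on $\D$. We denote by $K_L(\D)$ the infimum of the frequencies at which elements of $\Sigma_L$ resonate with $\D$.
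\end{definition}

\begin{theorem}\label{T:ambiguity}
\begin{enumerate}
\item[(i)] For every grid and every $0<L'<L$, \ $\Delta_L(\D)\ge c\,K_{L'}(\D)^{-r}$.
\item[(ii)] There is $h_0=h_0(r)>0$ such that $\Delta_L(\D)\le C\,K_L(\D)^{-r}$ for every grid with $h_{\max}\le h_0$.
\end{enumerate}
\end{theorem}

The two bounds refer to balls of different radii. This causes no loss below, because the next theorem holds for every radius.

\begin{theorem}\label{T:frequency}
There are $\Lambda=\Lambda(r)$ and $m_0=m_0(r)$ for which the following hold.
\begin{enumerate}
\item[(i)] Every grid satisfies $2/h_{\min}\le K_L(\D)\le C h_{\min}^{-r-1}$. If $\D\subset h\Z$, then $K_L(\D)\le\pi/h$.
\item[(ii)] Let $h=1/m$ with $m\ge m_0$. If $\D$ is obtained from $\D_h$ by adding $\Lambda h^{r+1}$ to one interior level, then $K_L(\D)\ge ch^{-r-1}$.
\item[(iii)] Let $h=1/m$ with $m\ge m_0$, and let $x_j=(j+U_j)h$ for $0<j<m$, where the $U_j$ are independent and uniform on $[-1/4,1/4]$. Then $K_L(\D)\ge ch^{-r-1}$ outside an event of probability at most $e^{-m}$.
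\end{enumerate}
\end{theorem}

Combining the two theorems, with $L'=L/2$, gives our main conclusion.

\begin{corollary}\label{C:main}
Every grid has $\Delta_L(\D)\ge c\,h_{\min}^{r(r+1)}$. Every grid contained in $h\Z$ has $\Delta_L(\D)\ge ch^r$. For small $h=1/m$ we have $\Delta_L(\D_h)\asymp h^r$, whereas
\[
 \Delta_L(\D)\asymp h^{r(r+1)}
\]
for the grid of Theorem~\ref{T:frequency}(ii) and, with probability at least $1-e^{-m}$, for that of Theorem~\ref{T:frequency}(iii).
\end{corollary}

In particular, no finite grid admits an estimator of $\rho$ on $[0,1]$ that is consistent at every point of $\Sigma_L$. Incommensurable gaps do not remove the obstruction. Resonance depends on the travel times $\int\sqrt\rho$ across the cells, and within $\Sigma_L$ each of these can be changed separately by about $h_{\min}^{r+1}$.

\section{Minimax Estimation}\label{S:minimax}

Let
\[
 R_n(\D)=\inf_{\hat\rho}\sup_{\rho\in\Sigma_L}\E_\rho\|\hat\rho-\rho\|_{[0,1]},
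\]
where $\hat\rho$ ranges over all estimators based on $(\tau_i,X_{\tau_i})_{i\le n}$.

\begin{theorem}\label{T:minimax}
There is $m_1=m_1(r,L)$ for which the following hold.
\begin{enumerate}
\item[(i)] For every grid and every $n\ge2$,
\[
 R_n(\D)\ge c\Big[\Big(\frac{h_{\min}}{\log n}\Big)^r+h_{\min}^{r(r+1)}\Big].
\]
\item[(ii)] If $h=1/m$, $m\ge m_1$ and $n\ge m^{2r+3}$, then $R_n(\D_h)\asymp h^r$.
\item[(iii)] Under the assumptions of (ii) there is $\delta\le1/2$, with $\delta\asymp\max(h^r,1/\log n)$, such that the grid $\D$ obtained from $\D_h$ by adding $\delta h$ to $x_j$ for every odd $j<m$ satisfies
\[
 R_n(\D)\le C\Big[\Big(\frac{h}{\log n}\Big)^r+h^{r(r+1)}\Big].
\]
\end{enumerate}
\end{theorem}

By (i), the grid in (iii) is optimal up to a constant among all grids with gaps at least $h/2$. Its displacement $\delta$ depends on $n$ and $h$, but not on $\rho$. On equally spaced levels, observations beyond the first $m^{2r+3}$ do not improve the order of the risk. On the displaced levels they keep improving it until $\log n$ is of order $h^{-r}$. We have not tried to optimize the exponent $2r+3$.

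\section{Examples}\label{S:examples}

Theorem~\ref{T:deform} does not require $\rho$ to be bounded, and so it applies to the two kinds of model considered in \cite{L}.

\subsection{Cox--Ingersoll--Ross}

Let $dZ=b(\alpha-Z)\,dt+\sigma\sqrt Z\,dW$, with $b>0$ and $p=2b\alpha/\sigma^2\ge1$. In the variable $z=2bZ/\sigma^2$ the generator is $b\,[z\partial_z^2+(p-z)\partial_z]$. The natural scale $x$ is given by $dx=z^{-p}e^z\,dz$ and ranges over $\R$, and $\rho\,dx=b^{-1}z^{p-1}e^{-z}\,dz$.

Let $\psi$ be the Laguerre polynomial $L_N^{(p-1)}(z)$, with $N\ge2$. Then $\psi_{xx}=-bN\rho\psi$, the integral of $\rho\psi^2$ is finite, and $\psi\psi_x=z^pe^{-z}\psi\psi_z$ is bounded. Suppose the levels are zeros of $\psi$. Then \eqref{E:deform} gives an explicit family of diffusions on $(0,\infty)$ that have different volatilities, but the same road map and the same law of the record as $Z$. By Sturm comparison, each open subinterval of $(0,\infty)$ contains a zero of $\psi$ for all large $N$. Such sets of levels therefore exist arbitrarily close to any given finite set of two or more levels.

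\subsection{CEV}

Let $dZ=\mu Z\,dt+\sigma Z^\gamma\,dW$, with $\mu>0$ and $\gamma>1$. By It\^o's formula, $Z^{2-2\gamma}$ is a Cox--Ingersoll--Ross process with $p=(2\gamma-1)/(2\gamma-2)$. The same conclusion holds when $\mu d^{2-2\gamma}/((\gamma-1)\sigma^2)$ is a zero of $L_N^{(p-1)}$ for every level $d$.

\section{Conclusion}

The consistency results of \cite{L} cannot be extended to the class $\Sigma_L$, for any finite grid and any estimator. The size of the unavoidable error depends strongly on the placement of the levels. Among fine grids with gaps at least $h/2$ the best order is $h^{r(r+1)}$, while equal spacing gives only $h^r$.

The indistinguishable coefficients that we construct also differ outside $[0,1]$, and we claim no exact ambiguity when $\rho$ is known there. The estimator in Theorem~\ref{T:minimax} is of minimum distance type. We do not know whether a recursive estimator attains the same rate.

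\appendix
\section{Appendix. Proofs}

The proofs use three lemmas, which are stated and proved in Appendix~\ref{A:lemmas}. We first collect notation and standard facts. When two coefficients are compared, $g=\rho_2-\rho_1$. To \emph{rescale by $h$} means to replace $X_t$ by $X_{h^2t}/h$. This replaces $\rho$ by $\rho(h\,\cdot)$, whose $i$th derivative is at most $h^i$ in modulus for $1\le i\le r$, and it multiplies frequencies by $h$.

\paragraph{Solutions.} Let $\phi(a,x)=\phi(a,x;\lambda)$ be the solution of $u''=\lambda\rho u$ with $u(a)=0$ and $u'(a)=1$. It is entire in $\lambda$, and $\phi(b,a)=-\phi(a,b)$. If $\lambda\ge0$ and $x>a$, then $\phi(a,x)\ge x-a$. Variation of constants gives
\begin{equation}\label{E:duhamel}
 \phi_2(a,x)-\phi_1(a,x)=\lambda\int_a^x\phi_1(y,x)\,g(y)\,\phi_2(a,y)\,dy .
\end{equation}
Suppose $1/2\le\rho\le3/2$, $|\rho'|\le1$ and $|x-a|\le r+4$. Then $|\phi|\le Ce^{C\sqrt{|\lambda|}}$. For $\lambda=-k^2$ with real $k\ge1$,
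\begin{equation}\label{E:energy}
 k^2\phi^2+(\partial_x\phi)^2\asymp1,\qquad |\partial_k^i\phi|\le C/k\quad(i=0,1,2).
\end{equation}
Indeed, for complex $k$ the logarithmic derivative in $x$ of $|k|^2\rho|\phi|^2+|\partial_x\phi|^2$ is at most $|\rho'|/\rho+C|\operatorname{Im}k|$ in modulus. Cauchy's estimates then give the bounds on $\partial_k^i\phi$.

\paragraph{Spectral data.} For an interval $[a,b]$ of length $\ell$, let $k_1<k_2<\cdots$ be the positive zeros of $k\mapsto\phi(a,b;-k^2)$. At $\lambda=-k_j^2$ we have
\begin{equation}\label{E:gamma}
 \phi(a,\cdot)=\gamma_j\,\phi(b,\cdot),\qquad\text{where }\gamma_j=\partial_x\phi(a,x)|_{x=b}\ne0 .
\end{equation}
Put $\kappa_j=\log|\gamma_j|$. For coefficients with values in $[1/2,3/2]$, the min-max principle gives
\begin{equation}\label{E:minmax}
 2j/\ell<k_j<9j/(2\ell),\qquad |\log k_j(\rho_1)-\log k_j(\rho_2)|\le\|g\|_{[a,b]} .
\end{equation}

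\paragraph{What the record determines.} For $0<j<m$ and $\lambda\ge0$, let $F_j^\pm(\lambda)=\E_{x_j}[e^{-\lambda\tau_1};X_{\tau_1}=x_{j\pm1}]$. By optional stopping, every solution of $u''=\lambda\rho u$ satisfies
\begin{equation}\label{E:recursion}
 u(x_j)=F_j^-u(x_{j-1})+F_j^+u(x_{j+1}).
\end{equation}
In particular $F_j^+=\phi(x_{j-1},x_j)/\phi(x_{j-1},x_{j+1})$ and $F_j^-=\phi(x_j,x_{j+1})/\phi(x_{j-1},x_{j+1})$.

Fix a cell $[a,b]$. The solutions $\phi(a,\cdot)/\phi(a,b)$ and $\phi(b,\cdot)/\phi(a,b)$ have known values at $a$ and $b$. Hence \eqref{E:recursion} determines them at every level. For $p,p'\in\{a,b\}\times\D$, define the entire function
\[
 \Gamma_{p,p'}(\lambda)=\phi_1(p)\phi_2(p')-\phi_1(p')\phi_2(p).
\]
If $\rho_1$ and $\rho_2$ give the record the same law, then $\Gamma_{p,p'}$ vanishes for $\lambda\ge0$, and therefore identically.

Finally, let $u_i$ solve $u_i''=\lambda\rho_iu_i$ on $[x_{j-1},x_{j+1}]$ with both boundary values equal to $1$. Then $u_i(x_j)$ is $F_j^++F_j^-$ computed for $\rho_i$, and
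\begin{equation}\label{E:green}
 u_1(x_j)-u_2(x_j)=\lambda\int_{x_{j-1}}^{x_{j+1}}\mathcal G(x_j,y)\,u_2(y)\,g(y)\,dy .
\end{equation}
Here $\mathcal G>0$ is the Dirichlet Green function of $-d^2/dx^2+\lambda\rho_1$.

\begin{proof}[Proof of Theorem~\ref{T:deform}]
Put $a=t\psi/\omega$, $p=a\rho\psi$ and $V=p^2-p'-2t\rho\psi\psi'/\omega$. From $a'=t\psi'/\omega-ap$ we get $a''=(V-K^2\rho)a$. For a solution of $u''=\lambda\rho u$ with $\lambda\ge0$, put
\[
 w=\frac{\psi u'-\psi'u}{\lambda+K^2},\qquad \tilde u=u-aw .
\]
Then $w'=\rho\psi u$, and
\[
 \tilde u''=\lambda\rho u-(V-K^2\rho)aw-2a'\rho\psi u-a(\rho\psi u)'=(\lambda\rho+V)\tilde u .
\]
For $\lambda=0$, the solutions $1$ and $x$ are transformed into $f$ and $fY$. Their Wronskian $f^2Y'$ is constant, and it equals $1$ at a zero of $\psi$. Thus $Y'=f^{-2}$. Since $1/2\le f\le3/2$, the map $Y$ is a diffeomorphism of $\R$.

Because $f''=Vf$, we have $(f^2(\tilde u/f)')'=\lambda\rho f\tilde u$. The function $v$ defined by $v\circ Y=\tilde u/f$ therefore solves $v''=\lambda\rho_tv$. At a zero $x$ of $\psi$ we have $Y(x)=x$, $f(x)=1$ and $\tilde u(x)=u(x)$. Hence $v=u$ on $\D$.

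Fix $d\in\D$ and $\lambda>0$. Let $J$ be the component of $\R\setminus(\D\setminus\{d\})$ that contains $d$, let $d'$ be a finite endpoint of $J$, and let $\tau$ be the exit time from $J$. Then $u(x)=\E_x[e^{-\lambda\tau};X_\tau=d']$ is the unique bounded solution on $J$ that equals $1$ at $d'$ and $0$ at any other finite endpoint. We have $Y(J)=J$, and $v$ has the same boundary values as $u$.

It remains to check that $v$ is bounded when $J$ is a half-line. There $u$ is bounded and convex, so $u'(x)=O(1/|x|)$. Also $\psi(x)^2=O(|x|)$, because $\psi\psi'$ is bounded. So $\psi w$ is bounded, and hence so is $v$. Thus $v$ is the corresponding transform for $\rho_t$, and $v(d)=u(d)$. The steps from $d$ have the same law under $\rho$ and $\rho_t$. By the strong Markov property, so do the records.

Lastly, for $d\in\D$ we have $\rho_t'(d)=\rho'(d)+4\rho(d)\psi'(d)^2K^{-2}\,t/\omega(d)$, which is strictly increasing in $t$.
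\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:ambiguity}]
(i) Let $\rho\in\Sigma_{L'}$ resonate at frequency $K$. Then $K\ge2$ by \eqref{E:minmax}. It suffices to prove $\Delta_L(\D)\ge cK^{-r}$.

Multiply $\rho-1$ by a slowly varying cutoff equal to $1$ on $[0,1]$. This preserves the resonance. We may thus assume that $\rho\in\Sigma_{(L+L')/2}$ and that $\rho=1$ outside $[-C,C]$. The logarithmic derivative of $\rho\psi^2+\psi'^2/K^2$ is bounded by $|\rho'|/\rho$. After normalizing $\psi$, we therefore have, on all of $\R$,
\begin{equation}\label{E:psibounds}
 \psi^2+\psi'^2/K^2\asymp1,\qquad |\psi^{(i)}|\le CK^i\quad(0\le i\le r+2).
\end{equation}

Next we make $\psi$ decay at $-\infty$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For a small constant $c_0$, put
\[
 t=c_0K^{1-r},\qquad \Phi(x)=t\int_0^x\chi\psi^2,\qquad \bar\psi=\psi e^{\Phi}.
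\]
Then $\bar\psi''=-K^2\bar\rho\bar\psi$, where
\[
 \bar\rho=\rho-K^{-2}\big(4t\chi\psi\psi'+t\chi'\psi^2+t^2\chi^2\psi^4\big).
\]
By \eqref{E:psibounds}, $\|\bar\rho-\rho\|_{C^r}\le CtK^{r-1}=Cc_0$. Since $\Phi\le0$, the derivative bounds in \eqref{E:psibounds} also hold for $\bar\psi$. Moreover
\[
 t\int_{-\infty}^{-1}\bar\psi^2=\int_{-\infty}^{-1}\Phi'e^{2\Phi}\le\frac12 .
\]

Apply Theorem~\ref{T:deform} to $\bar\rho$ and $\bar\psi$, with this value of $t$. We have $\omega\ge1$ on $\R$ and $\omega\le C$ on $[0,1]$. Leibniz's rule gives $|(f-1)^{(i)}|\le CtK^{i-1}\le Cc_0$ for $0\le i\le r$. As $Y'=f^{-2}$, the chain rule yields $\|\bar\rho_t-1\|_{C^r}\le\|\bar\rho-1\|_{C^r}+Cc_0$. For small $c_0$, both $\bar\rho$ and $\bar\rho_t$ lie in $\Sigma_L$.

To separate them, take $x=\eta/K$ with $\eta$ a small constant. Since $\psi(0)=0$, \eqref{E:psibounds} gives $\psi\psi'(x)\ge c\eta K$ and $\psi(x)^2\le C\eta^2$. The point $Y(x)$ lies in $[0,1]$, and
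\[
 (\bar\rho_t-\bar\rho)(Y(x))\ge\bar\rho(x)\big(f(x)^4-1\big)-|Y(x)-x|
 \ge\frac{c\eta t}{K}-\frac{C\eta^2t}{K^2}.
\]
For small $\eta$ this is at least $cK^{-r}$.

(ii) Let $\rho_1,\rho_2\in\Sigma_L$ give the record the same law, and write $K=K_L(\D)$. Fix a cell $[a,b]$ of length $\ell$. Let $k<K$ be one of its frequencies for $\rho_1$, and evaluate at $\lambda=-k^2$.

There is no resonance at $k$, so $\phi_1(b,x)\ne0$ for some level $x$. The identity $\Gamma_{(b,x),(a,b)}=0$ gives $\phi_2(a,b)=0$. By symmetry, $\rho_1$ and $\rho_2$ have the same frequencies below $K$. There is also a level $x'$ with $\phi_2(b,x')\ne0$, and $\Gamma_{(b,x),(b,x')}=0$ then gives $\phi_2(b,x)\ne0$. Now $\Gamma_{(a,x),(b,x)}=0$ and \eqref{E:gamma} show that the two multipliers $\gamma_j$ agree.

By \eqref{E:minmax}, the data $(k_j,\kappa_j)$ of $\rho_1$ and $\rho_2$ thus agree for $j\le N=\lfloor K\ell/5\rfloor$. Put $s=5N_0/K$, with $N_0$ from Lemma~\ref{L:spectral}. That lemma gives $|g|\le CK^{-r}$ on every cell of length at least $s$. By \eqref{E:green}, $g$ has a zero in the union of any two adjacent cells. A subinterval of $[0,1]$ of length $4s$ either meets a cell of length at least $s$ or contains two adjacent cells. So it contains a point where $|g|\le CK^{-r}$. Since $K\ge2/h_0$, we have $8rs\le1$ when $h_0$ is small. Lemma~\ref{L:interpolation} finishes the proof.
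\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:frequency}]
For a solution of $\psi''=-K^2\rho\psi$, define the Pr\"ufer angle by $K\sqrt\rho\,\psi=R\sin\theta$ and $\psi'=R\cos\theta$. It satisfies
\begin{equation}\label{E:prufer}
 \theta'=K\sqrt\rho+\frac{\rho'}{4\rho}\sin2\theta .
\end{equation}

(i) The lower bound follows from \eqref{E:minmax}. If $\D\subset h\Z$, take $\rho=1$ and $\psi=\sin(\pi x/h)$.

For the general upper bound, fix a nonzero $B\in C_c^\infty(0,1)$ with $B\ge0$ and $\|B\|_{C^r}\le1$. On a cell $[a,b]$ put
\[
 \rho(x)=1+sLh_{\min}^rB\big((x-a)/h_{\min}\big),\qquad 0\le s\le1,
\]
and let $\theta(a)=0$. By \eqref{E:prufer}, the values of $\theta(b)$ at $s=1$ and $s=0$ differ by at least $cKh_{\min}^{r+1}-C$. This exceeds $\pi$ when $K$ is a large constant multiple of $h_{\min}^{-r-1}$. For this $K$, continuity gives an $s$ with $\theta(b)\in\pi\Z$. Choose $s$ in this way in each cell, and put $\rho=1$ outside $[0,1]$. Then $\rho\in\Sigma_L$, and a solution that vanishes at $0$ vanishes on $\D$.

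(ii) Rescale by $h$. The moved level is then displaced by $\delta=\Lambda h^r$, where $\Lambda$ is the constant of Lemma~\ref{L:detune}. A resonance at $K$ becomes a resonance at $k=Kh\ge1$. Apply Lemma~\ref{L:detune} to $r+2$ consecutive levels that include the moved one. It shows that $k>2^{-r-1}/\delta$.

(iii) Suppose that $\rho\in\Sigma_L$ resonates at $K$. Then $K\ge m$ by (i). Put $\alpha(x)=K\int_0^x\sqrt\rho$ and $\theta(0)=0$. By \eqref{E:prufer},
\[
 \theta(x)-\alpha(x)=\int_0^x\frac{\rho'}{4K\rho^{3/2}}\,\theta'\sin2\theta+O(1/K)=O(1/K)
 \qquad(0\le x\le1),
\]
where the last step is an integration by parts. Let $\eta=e^{-3}/48$. For large $m$ we conclude that $\dist(\alpha(x_j),\pi\Z)\le\eta$ for every $j$.

Let $\mathcal A$ be the set of functions $K\int_0^x\sqrt\rho$ with $\rho\in\Sigma_L$ and $m\le K\le c_0m^{r+1}$. It lies in a ball of $C^{r+1}[0,1]$ of radius $M=Cc_0m^{r+1}$. For $M\ge\eta$, such a ball can be covered by $\exp(C(M/\eta)^{1/(r+1)})$ sets of uniform diameter at most $\eta$ \cite{KT}. For small $c_0$ and large $m$, the set $\mathcal A$ therefore contains an $\eta$-net with at most $e^m$ elements.

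Fix $\alpha$ in this net, so that $K/2\le\alpha'\le2K$. The range of $x_j$ has length $1/(2m)$. Its image under $\alpha$ meets at most $K/m+2$ of the intervals $[\pi l-2\eta,\pi l+2\eta]$, $l\in\Z$. Each of these has a preimage of length at most $8\eta/K$. Hence $\dist(\alpha(x_j),\pi\Z)\le2\eta$ has probability at most $48\eta=e^{-3}$. By independence, any resonance with $K\le c_0m^{r+1}$ is confined to an event of probability at most $e^me^{-3(m-1)}\le e^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:minimax}(i)]
We have $R_n(\D)\ge\Delta_L(\D)/2$. By Corollary~\ref{C:main}, only the logarithmic term needs proof.

Rescale by $\ell=h_{\min}$ and translate, so that a shortest cell becomes $[0,1]$. Let $J\ge1$ be an integer, let $s=4J+1$, and let $B$ be as in the preceding proof. For $\xi$ on the boundary of the cube $[-1,1]^s$, put
\[
 \rho_\xi(x)=1+L(\ell/s)^r\sum_{i=1}^s\xi_iB(sx-i+1).
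\]
In the original units $\rho_\xi\in\Sigma_L$. The uniform distance between $\rho_\xi$ and $\rho_{-\xi}$ is at least $c(\ell/J)^r$.

Let $M_\xi(\lambda)$ be the matrix that maps $(u(0),u'(0))$ to $(u(1),u'(1))$ when $u''=\lambda\rho_\xi u$. It is entire, with norm at most $Ce^{C\sqrt{|\lambda|}}$. The first $J$ Taylor coefficients of its entries define a continuous map from the boundary of the cube to $\R^{4J}$. By the Borsuk--Ulam theorem, there is $\xi$ for which $M_\xi-M_{-\xi}$ vanishes to order $J$ at $0$. Schwarz's lemma on the disc $|\lambda|\le J^2$ gives, for a small constant $c_0$,
\begin{equation}\label{E:schwarz}
 \|M_\xi(\lambda)-M_{-\xi}(\lambda)\|\le Ce^{CJ}(|\lambda|/J^2)^J\le Ce^{-J}
 \qquad(|\lambda|\le c_0J^2).
\end{equation}

Only the steps from the levels $0$ and $1$ are affected by $\xi$. By symmetry we consider the step from $0$. Let $a\in[1,\infty]$ be the distance to the next level on the left. Take $\lambda=iv$ with real $v\ne0$, and $z=\sqrt\lambda$ with $\operatorname{Re}z>0$. Put $\mu=z\coth az$ and $\beta=z/\sinh az$, with $\mu=z$ and $\beta=0$ if $a=\infty$. Solving the two boundary problems gives
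\[
 F^+=1/H,\qquad F^-=\beta M_{12}/H,\qquad H=M_{11}+\mu M_{12}.
\]

If $u$ is the solution with $u(0)=1$ and $u(1)=0$, then
\[
 M_{11}/M_{12}=-u'(0)=\int_0^1\big(|u'|^2+\lambda\rho|u|^2\big).
\]
The real part of this is at least $1$. In the same way $\operatorname{Re}\mu\ge0$. Hence $|H|\ge|M_{12}|$. Hadamard's product $M_{12}=\prod_j(1+\lambda/k_j^2)$ and \eqref{E:minmax} give $|M_{12}|\ge\max(1,ce^{c\sqrt{|v|}})$. The product for $\sinh$ gives the same lower bound for $1/|\beta|$. Also $|\mu|\le C(1+|z|)$.

It follows that $|F^\pm|\le Ce^{-c\sqrt{|v|}}$ for all $v$. By \eqref{E:schwarz}, $|F^\pm_\xi-F^\pm_{-\xi}|\le CJe^{-J}$ for $|v|\le c_0J^2$. Fourier inversion now shows that the densities of the exit time, on each side, differ uniformly by at most $Ce^{-cJ}$.

By the Brownian time change, the exit time exceeds $T$ with probability at most $CT^{-1/2}$. The two laws of a step thus differ in total variation by at most $CTe^{-cJ}+CT^{-1/2}$. Optimizing over $T$ gives $Ce^{-cJ}$, with a new $c$. Coupling step by step, the two laws of the first $n$ observations differ by at most $Cne^{-cJ}$. This is at most $1/2$ for $J=\lceil C\log n\rceil$. Le Cam's two-point bound gives $R_n(\D)\ge c(\ell/\log n)^r$.
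\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:minimax}(ii) and (iii)]
The lower bound in (ii) follows from Corollary~\ref{C:main}. For (iii), put
\[
 N=\lfloor c_1\min(h^{-r},\log n)\rfloor,\qquad \delta=2^{-r-1}/(9N).
\]
The small constant $c_1$ is chosen below, and the constants in Steps 1--3 do not depend on it. Then $m_1$ is taken large, so that in particular $N\ge N_0$.

We rescale by $h$, so all cells have length in $[1/2,3/2]$. Encode a step by its duration, with the sign of its direction. Let $d(\rho_1,\rho_2)$ be the largest Kolmogorov distance between the two laws of this variable, over the interior levels. In Steps 1--3 we assume $d(\rho_1,\rho_2)\le\eps\le h^r$. The transforms $F_j^\pm(\lambda)$, $\lambda\ge0$, then differ by at most $2\eps$. We write $\|g\|$ for the supremum of $|g|$ between the outermost levels.

\emph{Step 1: a first bound.} In \eqref{E:green} with $\lambda=1$, the positive weight $\mathcal Gu_2$ has integral at least $c$. So any two adjacent cells contain a point where $|g|\le C\eps$. Lemma~\ref{L:interpolation} gives
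\begin{equation}\label{E:crude}
 \|g\|\le Ch^r .
\end{equation}
This holds for both grids. Steps 2 and 3 concern the grid in (iii).

\emph{Step 2: continuation.} Fix a cell $[a,b]$. Let $\mathcal W$ consist of $b$ and of $r+2$ consecutive levels that include $a$ but not $x_m$. Take $p,p'\in\{a,b\}\times\mathcal W$.

For $\lambda\ge0$ we have $F_j^\pm\ge ce^{-C\sqrt\lambda}$. At most $r+1$ applications of \eqref{E:recursion} therefore give $|\Gamma_{p,p'}(z^2)|\le C\eps e^{C|z|}$ for real $z$. By \eqref{E:duhamel} and \eqref{E:crude}, $|\Gamma_{p,p'}(z^2)|\le Ch^re^{C|z|}$ for complex $z$.

Consider the half-disc $\{|z|<18N,\ \operatorname{Im}z>0\}$. Seen from $ik$ with $0<k\le9N$, its diameter has harmonic measure at least $1-\frac4\pi\arctan\frac12>\frac13$. The two-constants theorem yields
\begin{equation}\label{E:eta}
 |\Gamma_{p,p'}(-k^2)|\le\eta:=Ce^{CN}h^r(\eps/h^r)^{1/3}\qquad(0<k\le9N).
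\end{equation}

\emph{Step 3: the spectral data.} Fix $j\le N$. Write $k,\gamma$ for $k_j(\rho_1),\gamma_j(\rho_1)$, and $k',\gamma'$ for the same data of $\rho_2$. By \eqref{E:minmax} and \eqref{E:crude}, $k,k'\in[1,9N]$ and $|k-k'|\le CNh^r\le Cc_1$. By \eqref{E:energy}, $|\gamma|\asymp|\gamma'|\asymp1$. Unless stated otherwise we evaluate at $\lambda=-k^2$.

For small $c_1$ we have $\delta\ge\Lambda h^r$. Lemma~\ref{L:detune} then gives $x\in\mathcal W$ with $|\phi_1(a,x)|\ge c\delta$. Since $\phi_1(a,b)=0$, \eqref{E:eta} gives $|\phi_2(a,b)|\le C\eta/\delta$.

At its zero $k'$, the derivative of $\phi_2(a,b)$ with respect to the frequency has modulus
\[
 \frac{2k'}{|\gamma'|}\int_a^b\rho_2(y)\,\phi_2(a,y;-k'^2)^2\,dy\ \ge\ \frac c{k'} .
\]
Here we used \eqref{E:energy} and the identity $\int u'^2=k'^2\int\rho_2u^2$ for the eigenfunction $u$. The second derivative is $O(1/k')$ between $k$ and $k'$. For small $c_1$, Taylor's formula thus gives
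\[
 |k-k'|\le CN\eta/\delta .
\]

Next, $|\phi_1(b,x)|\ge c\delta$ by \eqref{E:gamma}. By \eqref{E:duhamel}, \eqref{E:energy} and \eqref{E:crude}, $|\phi_2(b,x)-\phi_1(b,x)|\le Ch^r\le Cc_1\delta$. So also $|\phi_2(b,x)|\ge c\delta$ for small $c_1$. Applying \eqref{E:eta} to the pairs $(a,x)$ and $(b,x)$ gives
\[
 |\gamma\phi_2(b,x)-\phi_2(a,x)|\le C\eta/\delta .
\]
The function $\gamma'\phi_2(b,x)-\phi_2(a,x)$ vanishes at frequency $k'$, so at $k$ it is $O(|k-k'|)$. Hence $|\gamma-\gamma'|\le CN\eta/\delta^2$.

Now apply Lemma~\ref{L:spectral} to each cell. Since $1/\delta\le CN$, all powers of $N$ are absorbed by $e^{CN}$, and
\begin{equation}\label{E:stability}
 \|g\|\le C(h/N)^r+Ce^{CN}h^r(\eps/h^r)^{1/3}.
\end{equation}

\emph{Step 4: the estimator.} At each step from a level below $x_m$, the square of the embedded chain increases by at least $1/4$ in conditional mean. So from below any level is reached in at most $4m^2$ steps on average. By symmetry the same holds from above. Each block of $8m^2$ steps therefore visits a given level with conditional probability at least $1/2$. Put $n'=\lfloor n/(64m^2)\rfloor$. By Hoeffding's inequality, outside an event of probability $me^{-cn'}\le C/n$, the data contain $n'$ steps from every interior level.

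In the infinite record, the successive steps from a given level are independent and identically distributed. The empirical distribution function of the first $n'$ of them has uniform error greater than $\eps_n$ with probability at most $2e^{-2n'\eps_n^2}$ \cite{M}. Take $\eps_n=(\log n/n')^{1/2}$. With probability at least $1-C/n$, all these empirical distribution functions are available and have error at most $\eps_n$.

The laws of the steps have no atoms, so $\Sigma_L$ contains a $d$-dense sequence. Let $\hat\rho$ be its first element whose distribution functions are all within $2\eps_n$ of the empirical ones. Put $\hat\rho=1$ if there is no such element or if there are too few steps. With probability at least $1-C/n$ we have $d(\hat\rho,\rho)\le\eps:=3\eps_n$. Since $n\ge m^{2r+3}$,
\[
 \eps/h^r\le Cn^{-1/(4r+6)}\sqrt{\log n},
\]
which is at most $1$ for large $m_1$.

The loss is always at most $1$, so the exceptional event contributes at most $C/n\le C(h/\log n)^r$. Part (ii) now follows from \eqref{E:crude}. For (iii), we have $e^{CN}\le n^{Cc_1}$. For small $c_1$, the second term in \eqref{E:stability} is therefore at most $C(h/\log n)^r$. The first term is at most $C[(h/\log n)^r+h^{r(r+1)}]$.
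\end{proof}

\section{Appendix. Three Lemmas}\label{A:lemmas}

All constants in this appendix depend only on $r$.

\begin{lemma}\label{L:interpolation}
Let $I$ be a compact interval of length at least $2rs$, and let $g\in C^r(I)$. If every closed subinterval of length $s$ contains a point where $|g|\le\eta$, then $\|g\|_I\le C(\eta+s^r\|g^{(r)}\|_I)$.
\end{lemma}

\begin{proof}
Each point of $I$ lies in a subinterval of length $2rs$. That subinterval contains $r$ points, at least $s$ apart, where $|g|\le\eta$. Apply Lagrange's interpolation formula with remainder.
\end{proof}

The next lemma shows that a small displacement prevents resonance. The phase of a wave is smooth, so its differences of order $r+1$ are too small to compensate for the displacement.

\begin{lemma}\label{L:detune}
There is $\Lambda$ such that the following holds for small $h$. Let $\rho$ be an element of $\Sigma_L$ rescaled by $h$. Let $z_i=j+i+\delta_i$ for $0\le i\le r+1$, where $j\in\Z$ and $\delta_i\in\{0,\delta\}$. Assume that the indices $i$ with $\delta_i=\delta$ form a nonempty set and all have the same parity. If $\delta\ge\Lambda h^r$ and $1\le k\le2^{-r-1}/\delta$, then
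\[
 \max_i|\phi(a,z_i;-k^2)|\ge c\delta\qquad\text{for every }a\in\{z_0,\dots,z_{r+1}\}.
\]
\end{lemma}

\begin{proof}
We work on $[j,j+r+2]$. Write $u=O_*(h^s)$ if $|u^{(i)}|\le C_ih^{s+i}$ for every $i\ge0$. Let $p$ be the Taylor polynomial of $\rho$ at $a$ of degree $r-1$. Then $p=O_*(1)$ and $|\rho-p|\le Ch^r$. Consider the WKB iteration
\[
 Q(w)=\frac{w''}{2w}-\frac{3w'^2}{4w^2},\qquad
 w_0=\sqrt p,\qquad w_{l+1}=\sqrt{p-k^{-2}Q(w_l)}.
\]
By induction, for small $h$ and $l\le r$ we have $1/2\le w_l\le2$, $w_l=O_*(1)$ and $w_{l+1}-w_l=O_*(h^{2l+2})$, uniformly in $k\ge1$.

Put $w=w_r$ and $\tilde\rho=w^2+k^{-2}Q(w)$. Then $\tilde\rho-p=k^{-2}(Q(w_r)-Q(w_{r-1}))$, so $|\tilde\rho-\rho|\le Ch^r$. With $\alpha(x)=k\int_a^xw$, the function $\phi(a,\cdot)$ for $\tilde\rho$ is exactly $\sin\alpha(x)/(k\sqrt{w(a)w(x)})$. By \eqref{E:duhamel} and \eqref{E:energy}, it differs from the one for $\rho$ by at most $Ch^r$. If $\eta$ denotes the maximum in the statement, it follows that $\dist(\alpha(z_i),\pi\Z)\le Ck(\eta+h^r)$ for all $i$.

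Put $n_i=(-1)^i\binom{r+1}{i}$. These are integers, and $|\sum_in_i\alpha(j+i)|\le\sup|\alpha^{(r+1)}|\le Ckh^r$. Therefore
\[
 S=\sum_in_i\big(\alpha(z_i)-\alpha(j+i)\big)
 \quad\text{satisfies}\quad \dist(S,\pi\Z)\le Ck(\eta+h^r).
\]
The nonzero terms of $S$ all have the same sign, so $k\delta/2\le|S|\le2^{r+1}k\delta\le1$. Thus $\dist(S,\pi\Z)=|S|$, and $\delta\le C(\eta+h^r)$. Take $\Lambda=2C$.
\end{proof}

The last lemma recovers a coefficient from finitely many spectral data. The bound holds up to the ends of the interval, although nothing is assumed about the values of $g$ there.

\begin{lemma}\label{L:spectral}
There are $\ell_0>0$ and an integer $N_0$ with the following property. If $I$ is an interval of length $\ell\le\ell_0$, if $\rho_1,\rho_2\in\Sigma_L$ and if $N\ge N_0$, then
\[
 \|g\|_I\le C(\ell/N)^r+CZ,\qquad
 Z=\sum_{j\le N}\Big(\Big|\log\frac{k_j(\rho_2)}{k_j(\rho_1)}\Big|+|\kappa_j(\rho_2)-\kappa_j(\rho_1)|\Big).
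\]
\end{lemma}

\begin{proof}
Rescale $I$ to $[0,1]$, which does not change $Z$. Norms below are uniform norms on $[0,1]$. For $0\le s\le1$ put
\[
 \rho=\rho_1+sg,\qquad T=\int_0^1\sqrt\rho,\qquad y=\frac1T\int_0^x\sqrt\rho .
\]
Let $x_s(y)$ be the inverse map, and let $G_s(y)=(g/\rho)(x_s(y))$. Then
\[
 \|G_s\|\le2\|g\|,\qquad \|G_s^{(r)}\|\le C\ell^r,\qquad \|x_s-x_0\|\le C\|g\|.
\]
The substitution $u=\rho^{-1/4}w(y)$ turns $u''=-k_j^2\rho u$ into
\[
 -w''+qw=\nu_j^2w,\qquad \nu_j=k_jT,\qquad q=\rho^{-1/4}\partial_y^2\rho^{1/4}.
\]
We have $\|q\|\le C\ell^2$. By the min-max principle, $\nu_j=\pi j+d_j/j$ with $|d_j|\le C\ell^2$. Let $W_j$ be the solution with $W_j(0)=1$ and $W_j'(0)=i\nu_j$. Write $W_j=C_j+iS_j$ with real $C_j,S_j$, so that $S_j$ is the $j$th Dirichlet eigenfunction.

\emph{Step 1: derivatives in $s$.} A dot denotes $\partial/\partial s$. We claim that
\begin{equation}\label{E:derivatives}
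 \frac{2\dot k_j}{k_j}=-\bar G_j,\qquad
 \dot\kappa_j=-\nu_j\int_0^1(G_s-\bar G_j)S_jC_j\,dy,\qquad\text{where }
 \bar G_j=\frac{\int G_sS_j^2}{\int S_j^2}.
\end{equation}
Let $\psi=\phi(0,\cdot\,;-k_j^2)$. Then $\dot\psi''+k_j^2\rho\dot\psi=-(k_j^2g+2k_j\dot k_j\rho)\psi$, with $\dot\psi(0)=\dot\psi'(0)=\dot\psi(1)=0$. Integrating against $\psi$ gives the first formula. Integrating against the solution $\chi=\rho^{-1/4}C_j$ gives
\[
 \chi(1)\dot\psi'(1)=-k_j^2\int_0^1(g-\bar G_j\rho)\psi\chi\,dx .
\]
Divide by the Wronskian $\chi\psi'-\chi'\psi=\chi(1)\psi'(1)$. The left side becomes $\dot\kappa_j$. On the right side we may replace $\psi$ by its multiple $\rho^{-1/4}S_j$, for which the Wronskian equals $k_j$. This gives the second formula.

\emph{Step 2: comparison with Fourier coefficients.} Iterate once the equation
\[
 W_j(y)=e^{i\nu_jy}+\nu_j^{-1}\int_0^y\sin(\nu_j(y-v))\,q(v)W_j(v)\,dv .
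\]
This gives $W_j=e^{i\pi jy}(1+i\beta_j/j)+R_j$, where
\[
 \beta_j(y)=d_jy-\frac1{2\pi}\int_0^yq,\qquad
 |R_j(y)|\le\frac Cj\Big|\int_0^yq(v)e^{2\pi ijv}\,dv\Big|+\frac{C\ell^2}{j^2}.
\]
The inequalities of Bessel and Cauchy--Schwarz give $\sum_j|R_j(y)|\le C\ell^2$, uniformly in $y$. Since $\beta_j$ is real, $|W_j|^2=1$ and $W_j^2=e^{2\pi ijy}(1+2i\beta_j/j)$, up to remainders that obey the same summed bound.

For bounded $G$, the same two inequalities, applied to $yG$ and to $G\int_0^yq$, give
\[
 \sum_j\frac1j\Big|\int_0^1G\beta_je^{2\pi ijy}\,dy\Big|\le C\ell^2\|G\|.
\]
We use this with $G=G_s$ and with $G=1$. Since $2S_j^2=|W_j|^2-\operatorname{Re}W_j^2$ and $2S_jC_j=\operatorname{Im}W_j^2$, for small $\ell$ the formulas \eqref{E:derivatives} become
\[
 \frac{2\dot k_j}{k_j}=-\int_0^1G_s(1-\cos2\pi jy)\,dy+\eps_j,\qquad
 \frac{2\dot\kappa_j}{\pi j}=-\int_0^1G_s\sin2\pi jy\,dy+\eps_j',
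\]
with $\sum_j(|\eps_j|+|\eps_j'|)\le C\ell^2\|g\|$.

Let $P$ be a real trigonometric polynomial of period $1$ and degree at most $N$, with $P(0)=0$. It is a combination of the functions $1-\cos2\pi jy$ and $\sin2\pi jy$, $1\le j\le N$, with coefficients bounded by $2\int_0^1|P|$. Integrating in $s$, we obtain
\begin{equation}\label{E:test}
 \Big|\int_0^1\!\!\int_0^1G_sP\,dy\,ds\Big|\le C\big(Z+\ell^2\|g\|\big)\int_0^1|P| .
\end{equation}

\emph{Step 3: points away from the ends.} Fix an even Schwartz function $\Psi$ whose transform $\int\Psi(y)e^{-2\pi ivy}\,dy$ is nonnegative, supported in $[-1,1]$, and equal to $1$ on $[-1/2,1/2]$. Convolution with $\Psi$ reproduces polynomials. The function $\Psi_N(y)=\sum_{l\in\Z}N\Psi(N(y+l))$ is a trigonometric polynomial of degree at most $N$, and $\Psi_N(0)\ge N$.

Let $A\ge1$ be an integer, to be fixed below, and let $N\ge N_0=4rA$. For $y_*\in[A/N,1-A/N]$ put
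\[
 P(y)=\Psi_N(y-y_*)-\frac{\Psi_N(y_*)}{\Psi_N(0)}\Psi_N(y).
\]
Then $P(0)=0$ and $\int_0^1|P|\le C$. Since $|\Psi_N(y_*)|\le CN/A$, the second term has $L^1$ norm at most $C/A$.

The integral of $G_s$ against the first term equals the integral over $\R$ of the periodic extension of $G_s$ against $N\Psi(N(y-y_*))$. Let $\Pi$ be the Taylor polynomial of $G_s$ at $y_*$ of degree $r-1$. Its integral against this kernel is $G_s(y_*)$. On $[0,1]$ we have $|G_s-\Pi|\le C\ell^r|y-y_*|^r$. Using this for $|y-y_*|\le1/N$, we find that on all of $\R$
\[
 |\Pi(y)|\le C\big(\|g\|+(\ell/N)^r\big)\big(1+N|y-y_*|\big)^{r-1}.
\]
Outside $[0,1]$ we have $N|y-y_*|\ge A$. The rapid decay of $\Psi$ therefore gives
\begin{equation}\label{E:reproduce}
 \Big|\int_0^1G_sP\,dy-G_s(y_*)\Big|\le C(\ell/N)^r+CA^{-1}\|g\| .
\end{equation}

Since $\|g'\|\le\ell$, we have $|g(x_s(y_*))-g(x_0(y_*))|\le C\ell\|g\|$. Hence
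\[
 \Big|\int_0^1G_s(y_*)\,ds\Big|\ge\frac23|g(x_0(y_*))|-C\ell\|g\|.
\]
Every $x\in[2A/N,1-2A/N]$ has the form $x_0(y_*)$. By \eqref{E:test} and \eqref{E:reproduce}, every such $x$ satisfies
\[
 |g(x)|\le C\big[(\ell/N)^r+Z+(A^{-1}+\ell)\|g\|\big].
\]

\emph{Step 4: the ends.} Lemma~\ref{L:interpolation}, with subintervals of length $2A/N$, gives
\[
 \|g\|\le C\big[(A\ell/N)^r+Z+(A^{-1}+\ell)\|g\|\big],
\]
where $C$ does not depend on $A$. Choose $A$ and $\ell_0$ so that $C(A^{-1}+\ell_0)\le1/2$, and move the last term to the left.
\end{proof}

\end{document}
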